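# The Spectral Bias of Polynomial Neural Networks: A Short Proof of the Correct Decay Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial neural networks have been observed to fit high frequencies quickly. To explain this, Choraria et al. (2022) state that the tangent kernel of a two-layer Π-Net on the sphere $\mathbb S^d$ has eigenvalue $\Omega(k^{-d/2-2})$ at frequency $k$. **This statement is false for every $d\ge3$, so it cannot be proved at full strength.** We prove the sharp replacement: the eigenvalue is asymptotic to an explicit constant times $k^{-d-1}$. This establishes the original bound for $d\le2$, without its congruence condition on $k$, and refutes it in all other dimensions. Beyond the textbook formulas for spherical harmonics, the proof needs one Beta integral and one application of dominated convergence.

## 1 Introduction

A wide neural network trained close to its initialization behaves like regression with its Neural Tangent Kernel (NTK) [1]. For uniform data on $\mathbb S^d\subset\mathbb R^{d+1}$, the eigenfunctions of this kernel are spherical harmonics, and the eigenvalue at degree $k$ governs how fast that frequency is learned. For a two-layer ReLU network without biases, the eigenvalues have order $k^{-d-1}$ at even $k$ and vanish at odd $k\ge3$ [2, 3].

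Choraria, Dadi, Chrysos, Mairal and Cevher [4] ask what changes when a multiplicative interaction is added. Their main result (Theorem 2 of [4]) asserts that the eigenvalues of the resulting Π-kernel satisfy

$$\mu_{\pi,k}=\Omega(k^{-d/2-2})\qquad (k\gg d,\ \ k\not\equiv2 \bmod 4).\tag{1}$$

This note makes two contributions.

1. We give a short, self-contained proof that, for every $d\ge1$,
$$\mu_{\pi,k}\sim C_d\,k^{-d-1},\qquad C_d=\frac{2^{d-1}}{\pi^2}\,\Gamma\Big(\frac{d+1}2\Big)^2.\tag{2}$$
Hence (1) holds exactly when $d\le2$.
2. The same proof shows that, along even $k$, the ratio of $\mu_{\pi,k}$ to the standard eigenvalue tends to $1/2$, uniformly in $d$. The asymptotic gain from the multiplicative layer is that it supplies the odd frequencies.

## 2 Related Work

**Polynomial networks**: The Π-kernel was derived in [4], where it is analyzed by multiplying two Gegenbauer expansions. Wu et al. [5] extend the kernel to higher degree and state a similar lower bound, which also fails (Appendix D). We know of no earlier correction of either statement.

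**Decay from endpoint behavior**: Bietti and Bach [6] obtain the eigenvalue decay of a dot-product kernel from expansions of the kernel and its derivatives at $\pm1$. The exponent in (2) can also be obtained from their general theorem. Our contribution is the correction, together with a direct proof that needs no endpoint expansions and is uniform in the dimension.

**Decay from Taylor coefficients**: This is the work closest to our proof. Azevedo and Menegatto [7] write the eigenvalues as series in the Taylor coefficients, as in (8) below. Chen and Xu [8] compare the coefficients of the NTK with those of a reference kernel, using complex singularity analysis. Geifman et al. [9] and Murray et al. [10] turn coefficient decay into eigenvalue decay. We borrow the comparison strategy from these papers, but use none of their theorems. Our reference kernel is the Euclidean distance, whose spectrum is classical (see, e.g., [11]). In place of singularity analysis we use the standard splitting of a convolution of heavy-tailed sequences (cf. [12]). Both steps are proved below.

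## 3 Analysis of the Π-Kernel in the NTK Regime

**Notation**: Inputs $x,x'$ lie on $\mathbb S^d$ with $d\ge1$, and $t=\langle x,x'\rangle$. The ReLU is denoted by $\sigma$. We write $a_k\sim b_k$ if $a_k/b_k\to1$ and, as in [4], $a_k=\Omega(b_k)$ if $\liminf|a_k/b_k|>0$.

### 3.1 Π-Net Formulation

The two-layer Π-Net of width $m$ is

$$f_W(x)=\sqrt{\frac2m}\sum_{i=1}^m a_i\,\sigma(\langle u_i,x\rangle)\,\sigma(\langle v_i,x\rangle),$$

with all weights initialized as independent standard Gaussians. Removing the last factor gives the standard two-layer network.

### 3.2 The Neural Tangent Kernel

The NTK is the limit, as $m\to\infty$, of $\langle\nabla_Wf_W(x),\nabla_Wf_W(x')\rangle$ at initialization. For both networks it is built from

$$\kappa_1=\mathbb E\,[\sigma'(\langle w,x\rangle)\sigma'(\langle w,x'\rangle)],\qquad \kappa_2=\mathbb E\,[\sigma(\langle w,x\rangle)\sigma(\langle w,x'\rangle)],\qquad w\sim\mathcal N(0,I).$$

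### 3.3 Π-Kernel

Both tangent kernels can be written with a single function, the arc-cosine kernel of Cho and Saul [13]:

$$g(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi}.$$

**Theorem 1** (the kernels of [2, 4], rewritten). *The tangent kernels of the standard network and of the Π-Net are*

$$\kappa_{\rm std}=2t\kappa_1+2\kappa_2=(tg)',\qquad \kappa_\pi=2(2t\kappa_1+\kappa_2)\kappa_2=\tfrac12\,(tg^2)'.$$

Appendix B contains the short calculation.

### 3.4 Spectral analysis

Let $\tau$ be the uniform probability measure on $\mathbb S^d$. For continuous $f$ on $[-1,1]$, the operator $h\mapsto\int f(\langle\cdot,y\rangle)h(y)\,d\tau(y)$ acts on the spherical harmonics of degree $k$ by a scalar $\mu_k(f)$. These harmonics form a space whose dimension $N(d,k)$ has order $k^{d-1}$. Put $\mu_{\pi,k}=\mu_k(\kappa_\pi)$, $\mu_{{\rm std},k}=\mu_k(\kappa_{\rm std})$, and

$$\lambda_k=\frac{2^{d-1}}{\pi}\,\Gamma\Big(\frac{d+1}2\Big)^2\,\frac{\Gamma(k-\frac12)}{\Gamma(k+d+\frac12)}\qquad(k\ge1).\tag{3}$$

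**Theorem 2.** *As $k\to\infty$, uniformly in $d\ge1$,*

$$\frac{\mu_{\pi,k}}{\lambda_k}\to\frac1\pi\quad(\text{all }k),\qquad\qquad \frac{\mu_{{\rm std},k}}{\lambda_k}\to\frac2\pi\quad(\text{even }k).$$

*The first ratio for all $k\ge1$, and the second for all even $k\ge2$, lie between two positive absolute constants. For odd $k\ge3$, $\mu_{{\rm std},k}=0$.*

The proof is in Appendix C. The idea is that $\lambda_k$ is the eigenvalue of the kernel $\sqrt2-\|x-x'\|$, and that a ratio of eigenvalues is a weighted average of ratios of Taylor coefficients.

**Corollary 1.** *Formula (2) holds for every $d\ge1$. For $d\le2$, the bound (1) holds along all $k$. For $d\ge3$, it fails along every infinite set of $k$.*

*Proof.* Since $\Gamma(k+a)/\Gamma(k+b)\sim k^{a-b}$, Theorem 2 gives (2). Thus $k^{d/2+2}\mu_{\pi,k}\sim C_d\,k^{1-d/2}$, which tends to $\infty$ for $d=1$, to $1/(2\pi)$ for $d=2$, and to $0$ for $d\ge3$. ∎

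**Remark 1** For $d\ge4$, the trace alone rules out (1). Mercer's theorem gives $\sum_kN(d,k)\mu_{\pi,k}=\kappa_\pi(1)=3/2$. Under (1), the terms with $4\mid k$ would be $\Omega(k^{d/2-3})$, and the series would diverge.

**Remark 2** The argument in [4] mixes two normalizations of the Gegenbauer polynomials. Its addition formula (Lemma 1 there) requires polynomials equal to $1$ at $t=1$. In that normalization, the nonnegative coefficients in the expansion of a product sum to $1$, as one sees by setting $t=1$. None of them can grow like $k^{d/2}$, the rate stated in its Lemma 4, which uses the classical normalization. The cases $d\le2$ therefore also required a new proof.

**Remark 3** In [4], as here, $k$ is the harmonic degree. If the index in (1) is instead read as a rank, with the eigenvalues $\nu_1\ge\nu_2\ge\cdots$ repeated according to multiplicity, the bound is true for all $d$. Indeed, by Theorem 2 the degrees up to $K$ supply $\Omega(K^d)$ eigenvalues of size $\Omega(K^{-d-1})$, so $\nu_j=\Omega(j^{-1-1/d})$. The even degrees give the same bound for the standard kernel, so this reading does not separate the two networks.

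## 4 Numerical evidence

In dimensions $1$ and $3$ the eigenvalues have elementary closed forms. These check (2) independently of its proof.

**The circle**: With $t=-\cos\varphi$ and $0\le\varphi\le\pi$,

$$\pi^2\kappa_\pi=\tfrac34\varphi^2(1+\cos2\varphi)-\varphi\sin2\varphi+\tfrac14(1-\cos2\varphi).$$

The eigenvalue is $e_k=\frac{(-1)^k}{\pi}\int_0^\pi\kappa_\pi\cos k\varphi\,d\varphi$. For $k\ge3$ this gives

$$\pi^2e_k=\frac3{2k^2}+\frac3{4(k-2)^2}+\frac3{4(k+2)^2}-\frac2{k^2-4}=\frac1{k^2}+O(k^{-4}).$$

At $k=5,10,20$, the values of $\pi^2k^2e_k$ are about $1.585$, $1.109$ and $1.026$, in agreement with $C_1=1/\pi^2$.

**The three-sphere**: Formula (4) below becomes

$$\mu_{\pi,k}=\frac{2}{\pi(k+1)}\int_0^\pi\kappa_\pi(\cos\theta)\sin((k+1)\theta)\sin\theta\,d\theta=\frac{e_k-e_{k+2}}{k+1}\sim\frac4{\pi^2k^4}.$$

This agrees with $C_3=4/\pi^2$ and contradicts the rate $\Omega(k^{-7/2})$ in (1). Together with Remark 1, it gives a second refutation of (1) for every $d\ge3$.

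## 5 Discussion

One qualitative conclusion of [4] survives: the Π-kernel has a strictly larger reproducing kernel Hilbert space. All its eigenvalues are positive, so by (2) this space is the Sobolev space $H^{(d+1)/2}(\mathbb S^d)$. The space of the standard kernel is the sum of the even part of that Sobolev space and the linear functions. This is consistent with the pronounced advantage on odd harmonics reported in [4].

Our results do not dispute the experiments of [4]. They show that the speed-ups observed there cannot be explained by a better decay exponent of the two-layer tangent kernel.

# Appendix

## A A Primer on Spherical Harmonics

We use two textbook facts [14, Chapter 2], valid for all $d\ge1$. Let $P_k$ be the Gegenbauer polynomial of degree $k$ for $\mathbb S^d$, normalized by $P_k(1)=1$. The *Funk–Hecke formula* states that, for continuous $f$,

$$\mu_k(f)=\frac{\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac d2)}\int_{-1}^1f(t)P_k(t)(1-t^2)^{d/2-1}\,dt.\tag{4}$$

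*Rodrigues' formula* states that

$$P_k(t)(1-t^2)^{d/2-1}=\frac{(-1)^k\,\Gamma(\frac d2)}{2^k\,\Gamma(k+\frac d2)}\,\frac{d^k}{dt^k}(1-t^2)^{k+d/2-1}.\tag{5}$$

Suppose also that $f$ is smooth on $(-1,1)$, with $f^{(j)}=O((1-t^2)^{-j})$ for each $j$. Substituting (5) into (4) and integrating by parts $k$ times gives

$$\mu_k(f)=\frac{\Gamma(\frac{d+1}2)}{2^k\sqrt\pi\,\Gamma(k+\frac d2)}\int_{-1}^1f^{(k)}(t)\,(1-t^2)^{k+d/2-1}\,dt.\tag{6}$$

The boundary terms vanish, because each is some $f^{(j)}$ times a factor that is $O((1-t^2)^{j+d/2})$.

## B Proof of Theorem 1: Writing the Kernels as Derivatives

The inner product of the Π-Net gradients is $2/m$ times a sum of $m$ independent, identically distributed terms. In each term, the weight $a_i$ contributes mean $\kappa_2^2$, while $u_i$ and $v_i$ each contribute mean $t\kappa_1\kappa_2$. The law of large numbers gives $\kappa_\pi=2(2t\kappa_1+\kappa_2)\kappa_2$, as in [4]. In the same way, $\kappa_{\rm std}=2t\kappa_1+2\kappa_2$.

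Let $\theta=\arccos t$, and project $w$ onto a plane containing $x$ and $x'$. The projection has uniform direction and an independent length $\rho$ with $\mathbb E\rho^2=2$. Both inner products are positive on an arc of directions $0<\varphi<\pi-\theta$, where they equal $\rho\sin\varphi$ and $\rho\sin(\varphi+\theta)$. Therefore

$$\kappa_1=\frac{\pi-\theta}{2\pi}=\frac{g'}2,\qquad \kappa_2=\frac1\pi\int_0^{\pi-\theta}\sin\varphi\,\sin(\varphi+\theta)\,d\varphi=\frac g2.$$

Hence $\kappa_{\rm std}=tg'+g=(tg)'$ and $\kappa_\pi=tgg'+\frac12g^2=\frac12(tg^2)'$. ∎

## C Proof of Theorem 2: Comparing with the Distance Kernel

**Step 1: The reference kernel.** Let $r(t)=\sqrt2-\sqrt{2-2t}=\sum_{n\ge1}r_nt^n$. For $n\ge1$,

$$r^{(n)}(t)=\frac{\Gamma(n-\frac12)}{\sqrt{2\pi}}(1-t)^{1/2-n},\qquad\text{so}\qquad 0<r_n=\frac{\Gamma(n-\frac12)}{\sqrt{2\pi}\;n!}\sim\frac{n^{-3/2}}{\sqrt{2\pi}}.\tag{7}$$

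Formula (6) applies to $r$. For $k\ge1$ it reduces to the Beta integral

$$\int_{-1}^1(1-t)^{(d-1)/2}(1+t)^{k+d/2-1}\,dt=2^{k+d-1/2}\,\frac{\Gamma(\frac{d+1}2)\,\Gamma(k+\frac d2)}{\Gamma(k+d+\frac12)}.$$

Multiplying by the constants in (6) and (7) gives $\mu_k(r)=\lambda_k$.

**Step 2: Eigenvalue ratios are averages.** By (6), $\mu_k(t^n)$ is positive for $n\in\{k,k+2,k+4,\dots\}$ and zero otherwise. If $f=\sum f_nt^n$ with $\sum|f_n|<\infty$, uniform convergence lets us integrate (4) term by term. For $k\ge1$ we obtain

$$\frac{\mu_k(f)}{\lambda_k}=\sum_{n=k,\,k+2,\,\dots}\omega_{k,n}\,\frac{f_n}{r_n},\qquad \omega_{k,n}=\frac{r_n\,\mu_k(t^n)}{\lambda_k}>0.\tag{8}$$

Taking $f=r$ shows that the weights sum to $1$. So, in every dimension, $\mu_k(f)/\lambda_k$ lies between the infimum and the supremum of $f_n/r_n$ over $n\in\{k,k+2,\dots\}$.

**Step 3: The Taylor coefficients.** Write $g=\sum g_nt^n$. Since $g''=\frac1\pi(1-t^2)^{-1/2}$, the binomial series gives

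$$g_0=\frac1\pi,\qquad g_1=\frac12,\qquad g_{2j+2}=\frac{4^{-j}\binom{2j}j}{\pi(2j+1)(2j+2)},\qquad g_{2j+3}=0\qquad(j\ge0).$$

As $4^{-j}\binom{2j}{j}\sim(\pi j)^{-1/2}$, we have $n^{5/2}g_n\to\beta:=\sqrt2\,\pi^{-3/2}$ along even $n$. In particular $M=\sup_n n^{5/2}g_n$ is finite, and the series represents $g$ on all of $[-1,1]$. From $g(1)=1$ and $g(-1)=0$,

$$\sum_{i\text{ even}}g_i=\sum_{i\text{ odd}}g_i=\frac12.\tag{9}$$

By Theorem 1, the $n$-th Taylor coefficient of $\kappa_\pi$ is

$$c_n=\frac{n+1}2\sum_{i=0}^ng_ig_{n-i}=(n+1)\Big(\sum_{i<n/2}g_ig_{n-i}+O(n^{-5})\Big),$$

where the error accounts for the possible middle term $i=n/2$. Every $c_n$ is positive, because $g_0g_n>0$ for even $n$ and $g_1g_{n-1}>0$ for odd $n$.

Let $n\to\infty$ with fixed parity. For $i<n/2$ we have $n^{5/2}g_{n-i}\le2^{5/2}M$. For fixed $i$, this quantity tends to $\beta$ if $i\equiv n\pmod 2$, and to $0$ otherwise. Dominated convergence and (9) give $n^{3/2}c_n\to\beta/2$ for either parity. By (7),

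$$\frac{c_n}{r_n}\to\frac{\beta\sqrt{2\pi}}2=\frac1\pi.$$

**Conclusion.** The sequence $(c_n/r_n)_{n\ge1}$ is positive, does not depend on $d$, and tends to $1/\pi$. It is therefore bounded above and below by positive absolute constants. Step 2 transfers both the bounds and the limit to $\mu_{\pi,k}/\lambda_k$, uniformly in $d$.

The coefficients of $\kappa_{\rm std}=(tg)'$ are $(n+1)g_n$. They vanish for odd $n\ge3$. For even $n$ they are positive, and $(n+1)g_n/r_n\to2/\pi$. Step 2 gives the remaining assertions. ∎

## D Networks of Higher Degree

For a product of $p\ge2$ ReLU factors, the kernel of [5] is

$$2p\,t\kappa_1\kappa_2^{p-1}+2\kappa_2^p=2^{1-p}(tg^p)'.$$

Write $g^p=\sum q_nt^n$. We claim that $n^{5/2}q_n\to p\beta/2$. Step 3 is the case $p=2$. Assuming the claim for $p$, split the $n$-th coefficient of $g^{p+1}$ as

$$\sum_{i\le n/2}g_iq_{n-i}+\sum_{i<n/2}q_ig_{n-i}.$$

The $q_i$ are nonnegative and satisfy (9), since $g^p(1)=1$ and $g^p(-1)=0$. By dominated convergence as in Step 3, the two sums multiplied by $n^{5/2}$ tend to $p\beta/2$ and $\beta/2$. This proves the claim for $p+1$.

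Step 2 now shows that the degree-$k$ eigenvalue is asymptotic to $p\,2^{1-p}C_d\,k^{-d-1}$. A different variance for $w$ in the definition of $\kappa_1,\kappa_2$ replaces the coefficients $2^{1-p}(n+1)q_n$ by $(An+B)q_n$ with $A,B>0$, which changes only the constant. Thus the bound $\Omega((p^2k)^{-d/2})$ stated in [5, Section 3.3] fails for every fixed $p\ge2$ and $d\ge1$.
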